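# When Is a Top-$k$ Norm an $l$-Support Norm? Sparse Extreme Points of a Unit Ball and of Its Polar

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized $l$-support norms have unit balls with $l$-sparse extreme points, and generalized top-$k$ norms have dual unit balls with $k$-sparse extreme points. We ask in which dimensions $d$ a single norm can be of both kinds. The answer is $d\le kl$. For monotonic norms and up to linear isometry, it is $d\le 2kl$. For $d\ge kl$, the Banach–Mazur distance between the two classes is of order $\sqrt{d/(kl)}$. The lower bound needs no monotonicity: a centrally symmetric convex body with $l$-sparse extreme points, whose polar has $k$-sparse extreme points, has dimension $O(kl)$. This is a sparse form of the Figiel–Lindenstrauss–Milman inequality, without logarithmic factors. If central symmetry is dropped too, the largest dimension remains finite, but it jumps to $k^{(1+o(1))l}$ for $k\ge l\to\infty$.

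## 1 Introduction

A vector of $\mathbb R^d$ is *$k$-sparse* when its $\ell_0$ pseudonorm, the size of its support, is at most $k$. To describe such vectors by convex functions, Chancelier and De Lara [7] attach two monotone sequences to any source norm: the generalized top-$k$ norms and their duals, the generalized $k$-support norms. They study the index at which each sequence, evaluated at a given vector, becomes stationary.

The sequences can also become stationary as sequences of norms. For the $\ell_\infty$ source norm, this happens at index $1$, but for the dual source norm $\ell_1$ it happens only at index $d$. Can it happen early for both a norm and its dual? In other words, *can a generalized top-$k$ norm be a generalized $l$-support norm when $k$ and $l$ are small?* Geometrically, the question is how sparse the extreme points of a unit ball and of its polar can be at the same time. We answer it at three levels of generality.

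First, we consider orthant-monotonic norms, which is the setting of [7]. The two classes meet if and only if $d\le kl$ (Theorem 3). Hence an orthant-monotonic norm can be determined by its values on $k$-sparse vectors only when $d\le k^2$. This part is elementary.

Second, we allow changes of coordinates and arbitrary norms. A change of coordinates gains exactly a factor $2$ for monotonic norms (Theorem 6), and at most an absolute constant factor for all norms. This follows from a lower bound on Banach–Mazur distances that has the optimal order for all $d,k,l$ (Theorem 8 and Corollary 9).

Third, we allow asymmetric unit balls. The dimension is then less than $2l^3(33k)^l$ (Theorem 10), and explicit simplices show that the exponent is asymptotically exact (Theorem 14). Altogether, the least sparsity that a ball and its polar can share in dimension $d$ is $\lceil\sqrt d\,\rceil$ for orthant-monotonic norms, is of order $\sqrt d$ for all norms, and is equivalent to $\ln d/\ln\ln d$ for asymmetric norms.

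The closest earlier result is the inequality of Figiel, Lindenstrauss and Milman [11]: a centrally symmetric $d$-polytope with $n$ facets and $n'$ vertices satisfies $d\le C\ln n\ln n'$. See [3, 4] for refinements when there are few facets, and [17] for its tightness. Its Gaussian proof, applied to coordinate subspaces, gives $d\le Ckl\ln(ed/k)\ln(ed/l)$ in our problem. We keep its use of John's ellipsoid, and we remove both logarithms by correcting the Gaussian vector. The correction is borrowed from penalized model selection [6] and from energy increment arguments [12].

Theorem 3 is an analogue for norms of the inequality $d\le\alpha\omega$ for perfect graphs [16] and of Fulkerson's inequalities for anti-blocking polyhedra [13]. The case $k=l=1$ of Corollary 9 is the estimate of Gurariĭ, Kadets and Matsaev for the distance between $\ell_1^d$ and $\ell_\infty^d$ (see [15]). The proof of Theorem 10 combines Tverberg's theorem [18] with the sunflower method [10, 2]. Faces of generalized support balls are studied in [8], and approximation of polytopes by sparse inequalities in [9]. To our knowledge, simultaneous sparsity of a ball and of its polar has not been considered before.

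Sect. 2 treats orthant-monotonic norms, Sect. 3 arbitrary norms and changes of coordinates, and Sect. 4 asymmetric norms. Sect. 5 collects the results in a table.

## 2 Norms that are both top-$k$ and $l$-support norms

In §2.1, we fix notation. In §2.2, we describe the two classes by their extreme points. In §2.3, we determine when they meet.

### 2.1 Background on norms

We write $[d]=\{1,\dots,d\}$ and $\ell_0(x)=|\operatorname{supp}x|$, and we denote the canonical basis by $e_1,\dots,e_d$. For $K\subset[d]$, the vector $x_K$ agrees with $x$ on $K$ and vanishes elsewhere. A *convex body* is a compact convex set with nonempty interior. The polar of $B$ is $B^\odot=\{y:\langle x,y\rangle\le1\ \forall x\in B\}$. If a norm $N$ has unit ball $B$, its dual norm $N_\star$ has unit ball $B^\odot$, and $N(x)$ is the maximum of $\langle x,v\rangle$ over the extreme points $v$ of $B^\odot$.

A norm is *orthant-monotonic* if and only if $N(x_K)\le N(x)$ for all $x$ and $K$ (see [7]). It is *monotonic* if $N(x)\le N(x')$ whenever $|x_i|\le|x'_i|$ for all $i$. Monotonic norms are orthant-monotonic and invariant under changes of signs. Both properties pass to the dual norm [5, 7].

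Let $k,l\in[d]$. Following [7], the *generalized top-$k$ norm* with source norm $M$ is
$$M^{\rm tn}_k(x)=\max_{|K|\le k}M(x_K),$$
and the *generalized $l$-support norm* with source norm $M$ is $(M^{\rm tn}_l)_\star$. As $M$ ranges over all norms on $\mathbb R^d$, these form two classes, which we denote by $\mathcal T_k$ and $\mathcal S_l$.

### 2.2 The sparsity index

**Definition 1.** The *sparsity index* of a convex body $B\subset\mathbb R^d$ is
$$\operatorname{sp}(B)=\max\{\ell_0(u): u\text{ is an extreme point of }B\}.$$
For a norm $N$ with unit ball $B$, we put $\operatorname{sp}(N)=\operatorname{sp}(B)$.

**Proposition 2.** *For a norm $N$ on $\mathbb R^d$, the following are equivalent.*

1. *$N\in\mathcal T_k$.*
2. *$N$ is orthant-monotonic and $\operatorname{sp}(N_\star)\le k$.*
3. *$N=N^{\rm tn}_k$.*

*Dually, $N\in\mathcal S_l$ if and only if $N$ is orthant-monotonic and $\operatorname{sp}(N)\le l$.*

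*Proof.*

• Suppose that $N=M^{\rm tn}_k$. The definition gives $N(x_J)\le N(x)$ for all $J$. Moreover, $N$ is the support function of the compact set
$$\{y_K: M_\star(y)\le1,\ |K|\le k\}.\tag{1}$$
The unit ball of $N_\star$ is therefore the convex hull of (1), and its extreme points lie in (1). So Item 1 implies Item 2.

• Suppose that Item 2 holds. Given $x$, choose an extreme point $v$ of the dual ball with $N(x)=\langle x,v\rangle$, and let $K=\operatorname{supp}v$. Then
$$N(x)=\langle x_K,v\rangle\le N(x_K)\le N^{\rm tn}_k(x)\le N(x).$$
This gives Item 3, which clearly implies Item 1.

• The last assertion holds because $N\in\mathcal S_l$ means that $N_\star\in\mathcal T_l$. ∎

For an orthant-monotonic norm $N$, put $N^{\rm sn}_l=\big((N_\star)^{\rm tn}_l\big)_\star$. Then
$$N^{\rm tn}_1\le\dots\le N^{\rm tn}_d=N=N^{\rm sn}_d\le\dots\le N^{\rm sn}_1.\tag{2}$$
By Proposition 2, the left sequence becomes stationary exactly at the index $\operatorname{sp}(N_\star)$, and the right one exactly at $\operatorname{sp}(N)$. By (1), the unit ball of $N^{\rm sn}_l$ is the convex hull of the $l$-sparse vectors in the unit ball of $N$.

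### 2.3 The intersection of the two classes

**Theorem 3.** *Let $k,l\in[d]$.*

1. *If $N\in\mathcal T_k$ and $N'\in\mathcal S_l$ satisfy $N\le N'\le\lambda N$, then $\lambda\ge d/(kl)$. This value is attained when $d\ge kl$ and $k$ divides $d$.*
2. *The classes $\mathcal T_k$ and $\mathcal S_l$ meet if and only if $d\le kl$.*

*Proof.*

• We prove the inequality. Put $y_i=N(e_i)$ and $x_i=1/y_i$. Since $N(x_ie_i)=1$ and $N=N^{\rm tn}_k$, the triangle inequality gives $N(x)\le k$. For every $z$, orthant-monotonicity gives $|z_i|y_i\le N(z)\le N'(z)$, so that $N'_\star(y_ie_i)\le1$. As $N'_\star\in\mathcal T_l$, we get $N'_\star(y)\le l$ in the same way. Hence
$$d=\langle x,y\rangle\le N'(x)N'_\star(y)\le\lambda kl.$$
Taking $N=N'$ gives the necessity in Item 2.

• We give examples. Split $[d]$ into sets $C_1,\dots,C_k$ of size at most $m=\lceil d/k\rceil$, and put $N(x)=\sum_i\|x_{C_i}\|_\infty$. Then $N\in\mathcal T_k$ and $N_\star(y)=\max_i\|y_{C_i}\|_1$. Keeping the $l$ largest entries of a block shows that $(N_\star)^{\rm tn}_l\ge\min(1,l/m)N_\star$. Therefore
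$$N\le N^{\rm sn}_l\le\max(1,m/l)\,N.$$
This proves that the value in Item 1 is attained. If $d\le kl$, then $m\le l$, and $N=N_l^{\rm sn}\in\mathcal S_l$. ∎

**Corollary 4.** *An orthant-monotonic norm $N$ is determined, among orthant-monotonic norms, by its values on $k$-sparse vectors if and only if $N\in\mathcal T_k\cap\mathcal S_k$. Such a norm exists if and only if $d\le k^2$.*

*Proof.* The norms $N^{\rm tn}_k$ and $N^{\rm sn}_k$ are orthant-monotonic, agree with $N$ on $k$-sparse vectors, and depend only on these values. By (2), every orthant-monotonic norm with the same values lies between them. So $N$ is determined if and only if $N^{\rm tn}_k=N=N^{\rm sn}_k$. We conclude by Proposition 2 and Theorem 3. ∎

## 3 Arbitrary norms and changes of coordinates

In §3.1, we construct members of $\mathcal T_k$ and $\mathcal S_l$ that are close after a change of coordinates. In §3.2, we find the exact threshold for isometry under monotonicity. In §3.3, we prove a lower bound valid for all norms.

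### 3.1 Banach–Mazur distance and examples

The *Banach–Mazur distance* $d_{\rm BM}(N,N')$ is the least $\lambda$ such that $N\le N'\circ R\le\lambda N$ for some invertible linear map $R$. It equals $1$ exactly when the norms are linearly isometric.

**Proposition 5.** *There are monotonic norms $N\in\mathcal T_k$ and $N'\in\mathcal S_l$ such that*

- *$d_{\rm BM}(N,N')=1$ if $d\le2kl$;*
- *$d_{\rm BM}(N,N')\le2\sqrt{d/(kl)}$ if $d\ge kl$.*

*Proof.* Split $[d]$ into $kl$ possibly empty cells $C_{ij}$, for $i\in[k]$ and $j\in[l]$, of size at most $\lceil d/(kl)\rceil$. Put
$$N(x)=\sum_{i}\max_{j}\|x_{C_{ij}}\|_\infty,\qquad N'(x)=\sum_{i}\max_{j}\|x_{C_{ij}}\|_1.$$
Then $N\in\mathcal T_k$. Also $N'\in\mathcal S_l$, because $N'_\star(y)=\max_i\sum_j\|y_{C_{ij}}\|_\infty$ belongs to $\mathcal T_l$. Working cell by cell, it suffices to find, for each cell size $n$, a matrix $R$ with $\|z\|_\infty\le\|Rz\|_1\le\lambda\|z\|_\infty$ on $\mathbb R^n$.

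• If $d\le 2kl$, then $n\le2$ and we can take $\lambda=1$. For $n=2$, use $Rz=\frac12(z_1+z_2,z_1-z_2)$.

• In general, let $O$ be the Hartley matrix, with entries $n^{-1/2}(\cos+\sin)(2\pi ab/n)$ for $0\le a,b<n$. It is orthogonal and its entries are at most $\sqrt{2/n}$ in modulus. Hence
$$\|z\|_\infty\le\sqrt{2/n}\,\|Oz\|_1\le\sqrt2\,\|z\|_2\le\sqrt{2n}\,\|z\|_\infty.$$
If $d\ge kl$, then $n\le2d/(kl)$, and the bound follows. ∎

### 3.2 Isometries under monotonicity

The dimension $2kl$ in Proposition 5 is optimal as soon as one of the two norms is monotonic.

**Theorem 6.** *Let $N$ and $N'$ be linearly isometric norms on $\mathbb R^d$, with $\operatorname{sp}(N_\star)\le k$ and $\operatorname{sp}(N')\le l$. If one of them is monotonic, then $d\le2kl$.*

*Proof.* Replacing $(N,N',k,l)$ by $(N'_\star,N_\star,l,k)$ if necessary, we may assume that $N$ is monotonic. Write $N=N'\circ R$. By Proposition 2 and Theorem 3, the unit ball of $N$ has an extreme point $u$ whose support $J$ satisfies $|J|\ge d/k$.

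Let $\tilde u=(\varepsilon_iu_i)_i$, with independent uniform signs $\varepsilon_i$. Then $\tilde u$ is extreme for $N$, so $R\tilde u$ is extreme for $N'$, and $\ell_0(R\tilde u)\le l$.

The columns of $R$ indexed by $J$ are linearly independent, so they form a matrix with at least $|J|$ nonzero rows. For such a row $j$, there is a sign whose flip always changes $(R\tilde u)_j$. Thus $(R\tilde u)_j\ne0$ with probability at least $1/2$. Taking expectations gives $l\ge|J|/2\ge d/(2k)$. ∎

### 3.3 A lower bound for all norms

The proof of Theorem 3 uses a vector that is evenly spread over the coordinates. The next lemma provides such vectors for any family in Euclidean space, however far from orthogonal it is. For $n\ge d$, put
$$\theta_n=16+3\ln(n/d).$$

**Lemma 7.** *Let $a_1,\dots,a_n\in\mathbb R^d$, with $n\ge d$. For $K\subset[n]$, let $P_K$ be the orthogonal projection onto the span of $\{a_i:i\in K\}$. There is a measurable map $p:\mathbb R^d\to\mathbb R^d$ such that*

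1. *$\langle g,p(g)\rangle=\|p(g)\|_2^2$ for all $g$;*
2. *$\|P_J(g-p(g))\|_2^2\le\theta_n|J|$ for all $g$ and all $J\subset[n]$;*
3. *$\mathbb E\|p(g)\|_2^2\le d/10$ when $g$ is a standard Gaussian vector.*

*Proof.* Write $\theta=\theta_n$. Given $g$, let $K$ maximize $\|P_Kg\|_2^2-\theta|K|$, with ties broken by a fixed ordering of the subsets. Put $p=p(g)=P_Kg$. Item 1 is clear.

• We prove Item 2. By Pythagoras' theorem and the maximality of $K$,
$$\|P_J(g-p)\|_2^2\le\|P_{J\cup K}(g-p)\|_2^2=\|P_{J\cup K}g\|_2^2-\|P_Kg\|_2^2\le\theta|J\setminus K|.$$

• We prove Item 3. Comparing $K$ with the empty set gives $\|p\|_2^2\ge\theta|K|$. Hence
$$\tfrac1{16}\|p\|_2^2\le\tfrac{15}{32}\|P_Kg\|_2^2-\tfrac{13}{32}\theta|K|.$$
For a fixed set $J$, the variable $\|P_Jg\|_2^2$ is chi-square with $r\le|J|$ degrees of freedom, so
$$\mathbb E\exp\big(\tfrac{15}{32}\|P_Jg\|_2^2\big)=\big(1-\tfrac{15}{16}\big)^{-r/2}\le4^{|J|}.$$
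By Jensen's inequality, and by summing over all possible values of $K$, we obtain
$$\exp\big(\tfrac1{16}\mathbb E\|p\|_2^2\big)\le\sum_{J\subset[n]}\big(4e^{-13\theta/32}\big)^{|J|}\le\exp\big(4ne^{-13\theta/32}\big).$$
Finally, $e^{-13\theta/32}\le e^{-13/2}d/n$ and $64e^{-13/2}<1/10$. ∎

**Theorem 8.** *Let $N$ and $N'$ be any norms on $\mathbb R^d$, and let $a_1,\dots,a_n$ and $b_1,\dots,b_{n'}$ be any vectors. Suppose that*

- *each extreme point of the unit ball of $N_\star$ is a linear combination of at most $k$ of the $a_i$;*
- *each extreme point of the unit ball of $N'$ is a linear combination of at most $l$ of the $b_j$.*

*Then*
$$d_{\rm BM}(N,N')\ge\frac7{10}\sqrt{\frac d{\theta_n\theta_{n'}\,kl}}.$$

*Proof.* Both families span $\mathbb R^d$, so $n,n'\ge d$. The hypotheses survive when either norm is composed with an invertible linear map, provided the corresponding family is transformed too. We may thus assume that $N\le N'\le\lambda N$, with $\lambda=d_{\rm BM}(N,N')$. By John's theorem [14], after a further linear map applied to both norms, we may also assume that
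$$N(z)\le\|z\|_2\le\sqrt d\,N(z)\qquad\text{for all }z.$$
It follows that $\|v\|_2\le1$ when $N_\star(v)\le1$, and that $\|u\|_2\le\sqrt d$ when $N'(u)\le1$.

Let $g$ be a standard Gaussian vector. Let $p$ and $q$ be its images under the maps of Lemma 7 for the families $(a_i)$ and $(b_j)$ respectively. Put $x=g-p$ and $y=g-q$.

• We bound $\langle x,y\rangle$ from above. An extreme point $v$ of the unit ball of $N_\star$ satisfies $v=P_Jv$ for some $J$ with $|J|\le k$. So $\langle x,v\rangle\le\|P_Jx\|_2\le\sqrt{\theta_nk}$, and hence $N(x)\le\sqrt{\theta_nk}$. In the same way, $N'_\star(y)\le\sqrt{d\,\theta_{n'}l}$. Therefore
$$\langle x,y\rangle\le N'(x)N'_\star(y)\le\lambda\sqrt{d\,\theta_n\theta_{n'}kl}.$$

• We bound it from below. By Item 1 of Lemma 7,
$$\langle x,y\rangle=\|g\|_2^2-\|p\|_2^2-\|q\|_2^2+\langle p,q\rangle\ge\|g\|_2^2-\tfrac32\big(\|p\|_2^2+\|q\|_2^2\big).$$
By Item 3, the expectation of the right-hand side is at least $7d/10$. Comparing the two bounds gives the result. ∎

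For $k=l=1$ and $N=N'$, Theorem 8 gives back the Figiel–Lindenstrauss–Milman inequality. For two bases, no logarithm remains.

**Corollary 9.** *Let $k,l\in[d]$.*

1. *Any two norms with $\operatorname{sp}(N_\star)\le k$ and $\operatorname{sp}(N')\le l$ satisfy $d_{\rm BM}(N,N')\ge\frac7{160}\sqrt{d/(kl)}$.*
2. *Every norm on $\mathbb R^d$ satisfies $d\le523\,\operatorname{sp}(N)\operatorname{sp}(N_\star)$.*
3. *If $d\ge kl$, then*
$$\frac1{23}\sqrt{\frac d{kl}}\le\inf_{N\in\mathcal T_k,\ N'\in\mathcal S_l}d_{\rm BM}(N,N')\le2\sqrt{\frac d{kl}}.$$

*Proof.* Item 1 is Theorem 8 for the canonical basis, as $\theta_d=16$. Item 2 is the case $N=N'$, as $(160/7)^2<523$. Item 3 follows from Item 1 and Propositions 2 and 5. ∎

## 4 Asymmetric norms

The unit ball of an *asymmetric norm* is any convex body with the origin in its interior. Let $D(k,l)$ be the supremum of the dimensions in which there is such a body $B$ with $\operatorname{sp}(B)\le l$ and $\operatorname{sp}(B^\odot)\le k$. By polarity, $D(k,l)=D(l,k)$.

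In §4.1, we bound $D(k,l)$ from above. In §4.2, we construct simplices that nearly reach the bound. In §4.3, we deduce the asymptotics.

### 4.1 An upper bound on the dimension

The following statement makes no assumption on the position of the origin.

**Theorem 10.** *Let $B\subset\mathbb R^d$ be a convex body whose extreme points are $l$-sparse, and which is an intersection of closed half-spaces with $k$-sparse normal vectors. Then*
$$d<2l^3(33k)^l.$$

The proof rests on two lemmas about such a body $B$. Rescaling the coordinates preserves the hypotheses, so we assume that $\max_{x\in B}|x_i|=1$ for every $i$. The first lemma finds many extreme points, each of which is large on coordinates that the others do not use.

**Lemma 11.** *There are a set $T\subset[d]$, a number $L>0$, an integer $n>d/(2l^3)$, extreme points $u^1,\dots,u^n$ of $B$ with supports $S_1,\dots,S_n$, and nonempty sets $T_a\subset T\cap S_a$, such that*

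1. *$\|x_T\|_1\le L$ for all $x\in B$;*
2. *$\|u^a_{T_a}\|_1\ge L/2$ for all $a$;*
3. *$T_a\cap S_b=\emptyset$ whenever $a\ne b$.*

*Proof.*

• We choose $T$ and $L$. For nonempty $Q\subset[d]$, put $L(Q)=\max_{x\in B}\|x_Q\|_1$. The maximum is attained at an extreme point, so $1\le L(Q)\le l$. Let $T$ maximize $|Q|/L(Q)$, and put $L=L(T)$. Item 1 holds, and comparison with $Q=[d]$ gives $|T|\ge d/l$. Moreover, $L(Q)\ge L/2$ whenever $|Q|\ge|T|/2$.

• We choose the points. Start with $Q_1=T$. As long as $|Q_a|\ge|T|/2$, take an extreme point $u^a$ with $\|u^a_{Q_a}\|_1\ge L/2$, and put $T_a=S_a\cap Q_a$ and $Q_{a+1}=Q_a\setminus T_a$. Each step removes between $1$ and $l$ coordinates, so there are more than $|T|/(2l)\ge d/(2l^2)$ steps. The sets $T_a$ are disjoint, Item 2 holds, and $S_a\cap T_b=\emptyset$ for $a<b$.

• We extract a subfamily. Keep the last index $b$, and discard the indices $a<b$ for which $T_a$ meets $S_b$. There are at most $l-1$ of them. Repeat with the last index not yet kept or discarded. At least a fraction $1/l$ of the indices is kept, and these satisfy Item 3. ∎

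The second lemma is the only place where the sparsity of the normal vectors is used. It relies on Tverberg's theorem [18]: any family of at least $(q-1)(h+1)+1$ points of $\mathbb R^h$ can be split into $q$ subfamilies whose convex hulls have a common point.

**Lemma 12.** *Let $A\subset[n]$ and $H\subset[d]$. Suppose that $H\cap T_a=\emptyset$ for all $a\in A$, and that the sets $S_a\setminus H$, for $a\in A$, are pairwise disjoint. Then $|A|\le2k(|H|+1)$.*

*Proof.* Suppose not, and apply Tverberg's theorem with $q=2k+1$ to the points $u^a_H$, for $a\in A$. We obtain points
$$z^j=c+p^j\in B,\qquad j\in[q],$$
which are convex combinations of disjoint subfamilies of $(u^a)_{a\in A}$. Here $c$ is supported in $H$ and does not depend on $j$, while the $p^j$ vanish on $H$ and have pairwise disjoint supports.

If $u^a$ has weight $\gamma_a$ in $z^j$, then $p^j$ equals $\gamma_au^a$ on $T_a$, by Item 3 of Lemma 11. Hence $\|p^j_T\|_1\ge L/2$ by Item 2. Put
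$$x=c+\frac1k\sum_{j=1}^qp^j.$$

A $k$-sparse vector $v$ is orthogonal to all but at most $k$ of the $p^j$. Let $J\subset[q]$ have exactly $k$ elements and contain the exceptions. Then
$$\langle x,v\rangle=\frac1k\sum_{j\in J}\langle z^j,v\rangle.$$
So $x$ lies in every half-space that contains $B$ and has a $k$-sparse normal vector, and hence $x\in B$. But $\|x_T\|_1\ge qL/(2k)>L$, which contradicts Item 1 of Lemma 11. ∎

*Proof of Theorem 10.* By Lemma 11, it suffices to show that $n\le(33k)^l$. Suppose that $n>(33k)^l$. For an integer $r\ge0$, call a pair $A\subset[n]$, $H\subset[d]$ an *$r$-stage* if

(i) $|A|\ge3^{-r}n$;

(ii) $|H|+1\le(11k)^r$;

(iii) $|S_a\cap H|\ge r$ for all $a\in A$;

(iv) $T_a\cap H=\emptyset$ for all $a\in A$.

The pair $([n],\emptyset)$ is a $0$-stage, and (i) and (iii) force $r\le l$. Take an $r$-stage $(A,H)$ with $r$ maximal. We will build an $(r+j)$-stage with $j\ge1$, which is a contradiction.

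Let $a$ be uniformly distributed in $A$, and put
$$\alpha_i=\mathbb P(i\in S_a),\qquad w_a=\sum_{i\in S_a\setminus H}\alpha_i,\qquad\eta=\frac1{4k(|H|+1)}.$$

• We show that $\mathbb P(w_a>\eta)\ge1/2$. Join two distinct indices $a,b\in A$ when $S_a\setminus H$ meets $S_b\setminus H$. By (iv), the set $S_a\setminus H$ is nonempty, so $1+\deg a\le|A|w_a$. The Caro–Wei bound [1] states that a graph has an independent set of size at least $\sum_a1/(1+\deg a)$. Applying Lemma 12 to this set gives
$$\mathbb E[1/w_a]\le2k(|H|+1)=\frac1{2\eta}.$$
The claim follows from Markov's inequality.

• We choose $j$. For integers $t\ge0$, define
$$G_t=\{i\notin H:\alpha_i\ge2^{-t}\eta\},\qquad\tau_a=\max\{t\ge0:|S_a\cap G_t|\ge t\}.$$
The sets $G_t$ increase with $t$, and $\tau_a\le l-r$ by (iii).

If $\tau_a=0$, then for each $t\ge1$ the $t$-th largest term of the sum $w_a$ is less than $2^{-t}\eta$, so $w_a<\eta$. Therefore
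$$\mathbb P(\tau_a\ge1)\ge\frac12=\sum_{t\ge1}3^{-t}.$$
Consequently, there is a largest $j\ge1$ such that $\mathbb P(\tau_a=j)\ge3^{-j}$, and it satisfies $r+j\le l$. Put
$$A'=\{a\in A:\tau_a=j\},\qquad H'=H\cup G_j.$$
By construction, $(A',H')$ satisfies (i) and (iii) with $r+j$ in place of $r$.

• We check (ii). If $s=|S_a\cap G_j|$ exceeds $j$, then $|S_a\cap G_s|\ge s$, so $\tau_a\ge s$. Thus $|S_a\cap G_j|\le\max(j,\tau_a)$ for all $a\in A$. By the maximality of $j$,
$$2^{-j}\eta|G_j|\le\sum_{i\in G_j}\alpha_i=\mathbb E|S_a\cap G_j|\le j+\sum_{t>j}(t-j)3^{-t}\le j+\frac14.$$
As $(4j+1)2^j\le10^j$, this gives $|G_j|\le10^jk(|H|+1)$. Hence
$$|H'|+1\le(1+10^jk)(|H|+1)\le(11k)^{r+j}.$$

• We check (iv). Let $a\in A$ and $i\in T_a$. By Item 3 of Lemma 11, $\alpha_i=1/|A|\le3^r/n$. On the other hand,
$$3^r2^j/\eta\le4k\,2^j(33k)^r\le(33k)^{r+j}<n.$$
So $\alpha_i<2^{-j}\eta$, which means that $i\notin G_j$.

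Thus $(A',H')$ is an $(r+j)$-stage. ∎

### 4.2 Simplices with sparse vertices and sparse facet normals

We describe a probability distribution on a tree by the masses of its subtrees. This makes both vertices and facet normals sparse, but it leaves the origin on the boundary, and a translation would destroy the sparsity of the vertices. A second mass at each node lets us move the origin at little cost.

**Proposition 13.** *Let $b,m,h$ be positive integers. For every odd $d\le2(bm)^h$, there is a $d$-dimensional simplex $B\subset\mathbb R^d$, with barycenter at the origin, such that*
$$\operatorname{sp}(B)\le h+b+3,\qquad\operatorname{sp}(B^\odot)\le m(h+2b)+2.$$

*Proof.*

• We build a tree. Take the rooted tree of depth $h$ in which each node of depth less than $h$ has $bm$ ordered children. Split the children of each node into $b$ consecutive groups of size $m$. For a node $w$ other than the root $o$, define its *predecessor* $w^-$ as its parent if $w$ is first in its group, and as its previous sibling otherwise.

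Let $W$ consist of the first $(d+1)/2$ nodes in breadth-first order. This set is closed under taking parents and predecessors. Each node is the predecessor of at most $b+1$ nodes. From any node, taking predecessors leads to $o$ in at most $hm$ steps. Let $W_w\subset W$ consist of $w$ and its descendants, and put $n_w=|W_w|$.

• We define the simplex. Let $\Delta$ be the set of nonnegative families $(\mu_w,\nu_w)_{w\in W}$ with total sum $1$. It is a simplex of dimension $2|W|-1=d$. Define $d$ linear functions on $\Delta$ by
$$x_w=\sum_{z\in W_w}(\mu_z+\nu_z)-2n_w\nu_w\quad(w\in W),\qquad t_w=\nu_w-\nu_{w^-}\quad(w\ne o).$$
They all vanish at the barycenter of $\Delta$. They determine the point of $\Delta$, because
$$\nu_o=\frac{1-x_o}{2n_o},\qquad\nu_w=\nu_{w^-}+t_w,\tag{3}$$
$$\mu_w=x_w+(2n_w-1)\nu_w-\sum_{c\in W\text{ child of }w}(x_c+2n_c\nu_c).\tag{4}$$
So the image $B$ of $\Delta$ under $(x,t)$ is a $d$-dimensional simplex with barycenter $0$.

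• We count the nonzero coordinates of a vertex. At a vertex of $\Delta$, either $\mu_w=1$ or $\nu_w=1$ for some $w$. Then $x_z$ can be nonzero only if $z$ is $w$ or an ancestor of $w$, which gives at most $h+1$ coordinates. Also, $t_z$ can be nonzero only if $z=w$ or $z^-=w$, which gives at most $b+2$ coordinates.

• We count the nonzero coordinates of a vertex of $B^\odot$. These vertices are normal vectors of the facets $\{\nu_w=0\}$ and $\{\mu_w=0\}$ of $B$. By (3), $\nu_w$ is an affine function of $x_o$ and of at most $hm$ coordinates $t_z$. For a child $c$ of $w$, the difference $\nu_c-\nu_w$ is a sum of coordinates $t_{c'}$ indexed by children of $w$. By (4), $\mu_w$ therefore involves only the coordinates used by $\nu_w$, the coordinate $x_w$, and the coordinates $x_c,t_c$ of the children of $w$. This makes at most $2+hm+2bm$ coordinates. ∎

### 4.3 The maximal dimension

**Theorem 14.**

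1. *As $l\to\infty$, uniformly in $k\ge l$, we have $D(k,l)=k^{(1+o(1))l}$.*
2. *As $d\to\infty$, the minimum of $\max\{\operatorname{sp}(B),\operatorname{sp}(B^\odot)\}$, over the convex bodies $B\subset\mathbb R^d$ with the origin in their interior, is $(1+o(1))\ln d/\ln\ln d$.*

*Proof.*

• We prove Item 1. A body $B$ with the origin in its interior is the intersection of the half-spaces $\{\langle\cdot,v\rangle\le1\}$, where $v$ ranges over the extreme points of $B^\odot$. So Theorem 10 gives $D(k,l)<2l^3(33k)^l=k^{(1+o(1))l}$.

Conversely, for large $l$, apply Proposition 13 with
$$b=\lceil l/\ln l\rceil,\qquad m=\lfloor k/l\rfloor,\qquad h=l-2b-2.$$
Then $h+b+3\le l$ and $m(h+2b)+2\le ml\le k$. Since $bm\ge k/(2\ln l)$ and $h=(1-o(1))l$, we obtain examples in every odd dimension up to $2(bm)^h\ge k^{(1-o(1))l}$.

• We prove Item 2. If both indices are at most $k$, then $d<2k^3(33k)^k$, so $k\ge(1-o(1))\ln d/\ln\ln d$.

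Conversely, fix $\varepsilon>0$ and put $k=l=\lceil(1+\varepsilon)\ln d/\ln\ln d\rceil$. For large $d$, the examples above exist in every odd dimension up to $d$. If $d$ is even, take the product of an example of dimension $d-1$ with $[-1,1]$. This raises $\operatorname{sp}(B)$ by one and leaves $\operatorname{sp}(B^\odot)$ unchanged. ∎

## 5 Conclusion

The two sequences of norms in (2) cannot both become stationary early: the product of their two indices is at least the dimension. Expressed through extreme points, this obstruction persists up to an absolute constant for every norm, even when the ball and its polar are read in unrelated bases. For asymmetric norms, a much weaker obstruction remains, and we have found its exact exponent. Table 1 gathers the results.

| Class of unit balls | Bases used for the ball and its polar | Largest dimension | Reference |
|---|---|---|---|
| Orthant-monotonic norms | canonical | exactly $kl$ | Theorem 3 |
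| Norms monotonic in one of the two coordinate systems | unrelated | exactly $2kl$ | Proposition 5, Theorem 6 |
| All norms | canonical | between $kl$ and $523\,kl$ | Theorem 3, Corollary 9 |
| All norms | unrelated | between $2kl$ and $523\,kl$ | Proposition 5, Corollary 9 |
| Asymmetric norms | canonical | $k^{(1+o(1))l}$ for $k\ge l\to\infty$ | Theorem 14 |

*Table 1: Largest dimension of a unit ball with $l$-sparse extreme points whose polar has $k$-sparse extreme points.*

The constant $523$ has not been optimized. We do not know whether the exact values in the third and fourth rows are $kl$ and $2kl$.
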